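# The Cubic Law: Variable Selection in Gaussian Regression with Data Missing at Random

Claude

*Autonomous unpublished manuscript*

We determine how much data can be missing at random (MAR) before variable selection breaks down, when the mechanism is unknown and no record need be complete. The setting is sparse linear regression with normal covariates of known covariance and a bounded signal-to-noise ratio. Let the covariates be independent, the response be observed with probability at least $m$, and each covariate be missing with probability at most $\gamma$. Suppose first that the mechanism does not depend on the value of the response. If $\gamma<m^3$, stepwise selection finds the true model from a sample of the same order as with complete data. If $m^3<\gamma<m$, every procedure needs, in the worst case, a sample exponential in the number of true variables. For a common missing rate the critical value is 31.77%, against 50% for data missing completely at random. For mechanisms that reveal the entries sequentially, the boundary between the complete-data order and superpolynomial growth is $\gamma=m-\pi^{-1}\sin\pi m$. For MAR mechanisms that depend on the response, we prove that a stepwise E-MS algorithm converges and selects the true model from polynomially many records, up to the same boundaries, provided that the missing covariates carry little signal relative to the noise. An example with one pair of correlated covariates shows that this proviso cannot be dropped.

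*Key Words.* arcsine law, E-MS algorithm, ignorability, missing data mechanism, model selection, phase transition, sample size

## 1 Introduction

When many covariates are subject to missingness, almost no record is complete. Jiang, Nguyen and Rao (2015; hereafter JNR) met this difficulty in a barley study where 4 of about 150 subjects were fully observed. They proposed the E-MS algorithm, which updates the model along with the parameters inside the E-M iteration; see also Friedman (1998). Their consistency theorem assumes that the observed data separate the true model from the underfitting ones. They regard ignorable mechanisms as the unproblematic case, because likelihood inference loses nothing by leaving such a mechanism unmodeled (Rubin 1976). However, a mechanism that need not be modeled may still remove nearly all the information. We ask when the missing rates guarantee that it has not.

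Existing theory avoids this question in one of three ways.

The first is to assume that the data are missing completely at random (MCAR). This is the setting of Loh and Wainwright (2012), of the minimax theory of Risebrow and Berrett (2026), and of the E-M analyses of Yi and Caramanis (2015) and Balakrishnan *et al.* (2017).

The second is to allow MAR but require the conditional probability of a complete record to be bounded below (e.g., Robins *et al.* 1994, Sun and Tchetgen Tchetgen 2018). This is implausible for data like those of JNR.

The third is taken in the work closest to ours. Chandrasekher *et al.* (2020) allow general missingness of the covariates and apply the Lasso after conditional-mean imputation. They assume that the covariance of the imputed design has its smallest eigenvalue bounded below. The following example shows what such an assumption excludes.

**Example 1.** Let $X_1,X_2$ be independent markers, each equal to $\pm1$ with equal probability. Consider the models $Y=X_1+\epsilon$ and $Y=X_2+\epsilon$. Both markers are always recorded, and $Y$ is recorded if and only if $X_1=X_2$. The mechanism is MAR and half of the responses are observed. Yet the two models give the same distribution to the observed data.

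With normal covariates, a tie between two linear predictors has probability zero. But a mechanism that also hides some covariates can choose them so that the *observed parts* of the predictors almost tie. It must make this choice without using the hidden values. We find exactly how many entries it needs to hide.

## 2 Outline of our main contributions

Throughout, the covariates are normal with known covariance and the signal-to-noise ratio is bounded. Table 1 gives the answer for independent covariates and mechanisms that do not depend on the value of the response.

Table 1: **Where Selection Is Possible at the Complete-Data Order of Sample Size**

| Mechanisms | Condition | Critical common rate $\gamma=1-m$ |
|---|---|---|
| All MAR | $\gamma<m^3$ | 31.77% |
| Sequential MAR | $\gamma<m-\pi^{-1}\sin\pi m$ | 35.67% |
| MCAR | $\gamma<m$ | 50% |

To our knowledge, the first two rows are new. The conditions involve only column missing rates, which can be estimated from the pattern of missingness. They require neither complete records nor any conditional positivity. Beyond the boundaries, selection needs superpolynomially many records, even with unlimited computation and knowledge of the mechanism (Theorems 1 and 3). The positive results extend to correlated covariates (Theorem 2).

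For mechanisms that may depend on the response, we prove convergence and consistency of a stepwise E-MS, allowing far more variables than records. The result reaches the same boundaries if the missing covariates carry little signal (Theorem 4). Theorem 5 shows that a condition of this kind is needed.

The proofs are in the Appendix. They borrow the small-ball approach to eigenvalue bounds (Mendelson 2015), the analysis of forward-backward selection (Zhang 2011), the contraction approach to E-M (Balakrishnan *et al.* 2017), and the Fourier treatment of random subset sums (Borgs *et al.* 2001).

## 3 The setting and the E-MS algorithm

Let
$$Y=X'\beta+\sigma\epsilon,\qquad X\sim N_p(0,\Sigma),\qquad \epsilon\sim N(0,1),$$
with $X$ and $\epsilon$ independent. The matrix $\Sigma$ is known, while $\beta$ and $\sigma$ are not. The true model is $M=\{j:\beta_j\ne0\}$. We write $|\cdot|$ for the Euclidean norm or the cardinality.

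Put $Z=(Y,X')'$ and let $R$ be the set of its observed coordinates. The data are $n$ independent copies of $O=(R,Z_R)$. The mechanism is *MAR* if $P(R=r\mid Z=z)=q_r(z_r)$ for all $r$ and $z$. It is *outcome-free* if, in addition, no $q_r$ depends on the value of $Y$. The response may still be missing under an outcome-free mechanism.

A mechanism is *sequential* if it reveals one entry at a time, and decides which entry comes next, or whether to stop, from the entries already revealed and independent randomization. These are the randomized monotone mechanisms of Robins and Gill (1997), and they are MAR.

Let $I$ indicate that $Y$ is observed. Let $\hat X$ and $V$ be the conditional mean and covariance of $X$ given the observed covariates, computed from $N_p(0,\Sigma)$ by the usual formulas. Define
$$\psi(m)=m-\pi^{-1}\sin\pi m .$$
Fix $K\ge2$, $0<m\le1$ and $0<\gamma<1$. We use the following conditions.

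*A1.* The eigenvalues of $\Sigma$ lie in $[1/K,K]$, $|\beta|\le K\sigma$, $|M|\le k$, and $|\beta_j|\ge b\sigma$ for $j\in M$. Here $k\ge1$, $0<b\le k^{-1/2}$ and $p\ge2k$.

*A2.* The mechanism is MAR, $P(I=1)\ge m$, and $\mathrm E(IV)\le\gamma\Sigma$.

*A3.* Either $\gamma<m^3$, or the mechanism is sequential and $\gamma<\psi(m)$.

If $\Sigma$ is the identity, $V$ is the diagonal matrix of missingness indicators. The last part of A2 then holds whenever each covariate is missing with probability at most $\gamma$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K,m,\gamma$.

**Stepwise selection.** Let $Q$ be a quadratic measure of lack-of-fit on $\mathbb R^p$, and let $Q_N$ be its minimum over vectors supported on $N$. Start from $N=\emptyset$. Add a variable if this lowers $n\log Q_N$ by more than $\lambda$, or delete one if this raises it by less than $\lambda/2$. When no move is available, return $N$ and the minimizing vector.

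**E-MS.** Write $\theta=(u,s)$ for a value of $(\beta,\sigma^2)$. Obtain $(M_0,u_0)$ by stepwise selection on
$$Q^0(z)=n^{-1}\sum_{i=1}^n I_i(Y_i-\hat X_i'z)^2,$$
and put $s_0=nQ^0(u_0)/\sum_iI_i$. Given $\theta_t$, the E-step computes
$$Q(z\mid\theta_t)=n^{-1}\sum_{i=1}^n\mathrm E_{\theta_t}\{(Y_i-X_i'z)^2\mid O_i\}.$$
The MS-step obtains $(M_{t+1},u_{t+1})$ by stepwise selection on $Q(\cdot\mid\theta_t)$, and sets $s_{t+1}=Q(u_{t+1}\mid\theta_t)$. This follows Example 2 of JNR, with a sparse starting value, a general penalty $\lambda$, and the above stopping rule for the forward-backward search. The mechanism is never used.

## 4 The cubic law

Let $\Sigma$ be the identity. Consider all parameters satisfying A1, and all outcome-free MAR mechanisms under which $Y$ is observed with probability at least $m$ and each covariate is missing with probability at most $\gamma$. Let $n^*$ be the smallest sample size at which some procedure selects $M$ with probability at least $3/4$ in all these cases.

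**Theorem 1.** *For all $k\ge C$ the following hold.*

*(i) If $\gamma<m^3$, then $c\,b^{-2}\log p\le n^*\le C\,b^{-2}\log p$.*

*(ii) If $m^3<\gamma<m$, then $e^{ck}\,b^{-2}\le n^*\le e^{Ck}\,b^{-2}\log p$. The lower bound holds already for a single known mechanism and two completely specified models with disjoint sets of variables.*

*(iii) If $\gamma\ge m$, then $n^*=\infty$.*

The order in (i) is necessary even with complete data. It is attained by the starting value of the E-MS, also for correlated covariates.

**Theorem 2.** *Suppose that A1–A3 hold, the mechanism is outcome-free, and $C\log p\le\lambda\le nb^2/C$. Then, with probability at least $1-p^{-2}$, stepwise selection on $Q^0$ stops within $Cn/\lambda$ moves and returns $M$.*

The cube comes from the following fact, which limits how often a conditional mean can be near zero under MAR.

**Lemma 1.** *Let $Z$ be a centered normal vector subject to a MAR mechanism, and let $L\sim N(0,1)$ be a linear form in $Z$. Put $B=\mathrm E(L\mid O)$ and $v=\mathrm{var}(L\mid O)$. Let $A$ be an event determined by $O$, with $P(A)\ge m$ and $\mathrm E(v1_A)\le\gamma$. Under A3, there is $\eta>0$, depending only on $m$ and $\gamma$, such that $P(A,\ |B|>\eta)\ge\eta$.*

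To see the idea, suppose that $B=0$ on $A$ and that $v$ is constant there. The $N(0,1)$ density must then dominate $m$ times the $N(0,v)$ density. At the origin this gives $v\ge m^2$, so $\gamma\ge mv\ge m^3$. Theorem 1(ii) shows that, with many covariates, this is the only obstacle the mechanism faces.

**Note.** The proof of Theorem 2 uses A3 only to bound $\mathrm E(I\hat X\hat X')$ from below. Under MCAR this matrix equals $\mathrm E\{I(\Sigma-V)\}\ge(m-\gamma)\Sigma$. The exponential phase is therefore absent, which gives the last row of Table 1.

**Example 2** (Linked covariates). Let $X$ be a Gaussian Markov chain, the normal analogue of the markers on a chromosome. The $j$th innovation is known whenever $X_{j-1}$ and $X_j$ are observed. Expanding $a'X$ in innovations shows that $\mathrm E(V)\le2\gamma_0\Sigma$ if every column has missing rate at most $\gamma_0$. Thus Theorem 2 applies when $2\gamma_0<(1-\gamma_0)^3$, in particular for $\gamma_0\le22\%$.

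## 5 Sequential mechanisms

Robins and Gill (1997) showed that some MAR mechanisms are not sequential, and questioned whether those arise in practice. The restriction to sequential mechanisms moves the boundary, but does not remove it.

**Theorem 3.** *Define $n^*_{\rm seq}$ as $n^*$, with the mechanisms further required to be sequential. Let $k\ge C$. If $\gamma<\psi(m)$, then*
$$c\,b^{-2}\log p\le n^*_{\rm seq}\le C\,b^{-2}\log p .$$
*If $\gamma>\psi(m)$, then $n^*_{\rm seq}\ge\exp(k^{1/9})\,b^{-2}$.*

By Euler's product, $\psi(m)=m-m\prod_{j\ge1}(1-m^2/j^2)$, and keeping only the first factor gives $m^3$. Hence $m^3<\psi(m)<m$ for $0<m<1$. For example, let one third of each column be missing. Then every sequential outcome-free mechanism permits selection at the complete-data order, while some other outcome-free MAR mechanism forces an exponential sample size.

## 6 Convergence and consistency of E-MS

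If the mechanism depends on the response, as in selective genotyping, least squares on $\hat X$ is in general biased. The E-MS iterations remove this bias. Below, $\triangle$ denotes the symmetric difference.

**Theorem 4.** *There is $\kappa>0$, depending only on $K,m,\gamma$, with the following property. Suppose that A1–A3 hold, that*
$$\mathrm E(I\beta'V\beta)\le\kappa\sigma^2, \tag{1}$$
*and that $C\log p\le\lambda\le nb^2/C$. Then, with probability at least $1-p^{-2}$, every MS-step takes at most $Cn/\lambda$ moves, and the following hold.*

*(i) For all $t\ge C\log n$, we have $|u_t-\beta|^2\le C\sigma^2k\log p/n$ and $|M_t\triangle M|\le Ck\log p/\lambda$.*

*(ii) If also $\lambda\ge C(k\log p)^2/n$, then $M_t=M$ for all $t\ge C\log n$, and $\theta_t$ converges geometrically to a local maximizer of the observed-data likelihood under $M$.*

Thus a sample of order $(b^{-2}+kb^{-1})\log p$ suffices for exact selection. Condition (1) holds at any missing rates allowed by A3 if the signal-to-noise ratio is small enough. It also holds for any given $K$ and $m$ if the covariates are missing rarely enough. The lower bounds of Theorems 1 and 3 allow arbitrarily small $b$, so the boundaries in A3 remain sharp under (1).

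The next result shows that (1) cannot be omitted, even if the response is never missing.

**Theorem 5.** *For every $\gamma\in(0,1)$ there are $K$ and $c>0$ such that, for all large $k$, the following exist: a matrix $\Sigma$ that is the identity except for one correlation of $1/2$; two parameter values with different models that satisfy A1 with $b=k^{-1/2}$; and a MAR mechanism. Under both parameter values, A2 holds with $m=1$ and each covariate is missing with probability at most $\gamma$. Any procedure that is correct with probability at least $3/4$ under both needs $n\ge e^{ck}$.*

## 7 Discussion

For the regression problem studied here, ignorability and a moderate missing rate can replace the assumption of complete records. The guarantee ends abruptly, at rates where every covariate is still frequently observed together with the response.

The lower bounds are worst-case statements. Their mechanisms are tailored to a pair of models, so they mark the limit of what MAR and the missing rates can guarantee. They do not describe a typical study.

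We have not treated the boundaries themselves, an unknown $\Sigma$, or the exact boundary for response-dependent mechanisms when (1) fails. The constants are not optimized. Finally, Example 1 shows that the cubic law does not carry over unchanged to binary markers, so the boundary for the backcross design itself remains open.

## Appendix: Proofs

### A.1 Preliminaries

The procedures are scale equivariant, so we take $\sigma=1$.

Under MAR, the factor $q_r(z_r)$ cancels in Bayes' formula. Hence the law of $Z$ given $O=(r,z_r)$ is its ordinary conditional law given $Z_r=z_r$. Also, $P(I=0\mid Z)$ is a function of $X$, so $\epsilon$ is independent of $(I,X)$.

Put $w=1+\beta'V\beta$, $\rho=Y-\hat X'\beta$ and $\hat\epsilon=\rho/w$. On $\{I=1\}$,
$$\mathrm E(\epsilon\mid O)=\hat\epsilon,\quad \mathrm{var}(\epsilon\mid O)=1-\frac1w,\quad \mathrm E(X\mid O)=\hat X+V\beta\hat\epsilon,\quad \mathrm{var}(X\mid O)=V-\frac{V\beta\beta'V}{w}. \tag{2}$$
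On $\{I=0\}$, the last two quantities are $\hat X$ and $V$. By Jensen's inequality and A1, the vector $(\hat X,I\rho)$ is therefore sub-Gaussian with norm at most $C$. If the mechanism is outcome-free, then $\rho\sim N(0,w)$ given $R$ and the observed covariates.

We use a standard consequence of Bernstein's inequality and a net argument (Vershynin 2018, Sections 2.8 and 4.4). Let $\bar\Xi$ be the average of $n$ independent copies of a symmetric matrix $\Xi$ of order at most $p+1$. Suppose that $a'\Xi a$ has sub-exponential norm at most $C$ for all unit $a$, and that $d\log p\le n$. Then
$$|a'(\bar\Xi-\mathrm E\Xi)\tilde a|\le C\sqrt{d\log p/n} \tag{3}$$
for all unit $a,\tilde a$ with at most $4d$ nonzero entries. Likewise, any $O(p)$ averages of centered variables with bounded sub-exponential norms are all $O(\sqrt{\log p/n})$. Each statement fails with probability at most $p^{-2}/20$, and we use fewer than twenty of them in any proof.

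For the lower bounds, suppose that two parameter values with different models give laws of $O$ with Kullback–Leibler divergence $\Delta$. By Pinsker's inequality, a procedure that is correct with probability $3/4$ under both needs
$$n\ge1/(2\Delta). \tag{4}$$

### A.2 Proof of Lemma 1

Let $A_1=A\cap\{|B|\le\eta\}$. It suffices to show that $P(A_1)\le m-\eta$ for small $\eta$.

*General mechanisms.* Given $O$, we have $L\sim N(B,v)$. Hence
$$1\ge\eta^{-1/2}\,\mathrm Ee^{-L^2/(2\eta)}=\mathrm E\left[(\eta+v)^{-1/2}e^{-B^2/\{2(\eta+v)\}}\right]\ge e^{-\eta/2}\,\mathrm E\{(\eta+v)^{-1/2}1_{A_1}\}.$$
By Hölder's inequality,
$$P(A_1)^3\le\mathrm E\{(\eta+v)1_{A_1}\}\left[\mathrm E\{(\eta+v)^{-1/2}1_{A_1}\}\right]^2\le(\gamma+\eta)e^\eta .$$
This proves the claim when $\gamma<m^3$.

*Sequential mechanisms.* Given the past and the randomization, each newly revealed entry changes the conditional mean of $L$ by a centered normal variable. Its variance is the decrease in the conditional variance of $L$, which is known beforehand. We may therefore generate the entries from consecutive increments of a Brownian motion $W$, using auxiliary normal variables when that variance is zero. Then $\tau=1-v$ is a stopping time, $O$ is known at time $\tau$, and $B=W_\tau$.

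Let $g$ be the last zero of $W$ in $[0,1]$. By Lévy's arcsine law (Mörters and Peres 2010, Chapter 5), $1-g$ has quantile function $\sin^2(\pi x/2)$ and mean $1/2$. So any event $H$ satisfies
$$2\mathrm E\{(1-g)1_H\}\ge2\int_0^{P(H)}\sin^2(\pi x/2)\,dx=\psi\{P(H)\}, \tag{5}$$
with equality if $H=\{g\ge t_0\}$ for some $t_0$.

Let $T$ be the first zero at or after $\tau$, and let $H=A_1\cap\{T\le1\}$. The strong Markov property and scaling give
$$2\mathrm E\{(1-g)1_H\}=\mathrm E\{(1-T)1_H\}\le\mathrm E(v1_A)\le\gamma .$$
By the reflection principle, $P(A_1,\ T-\tau>\eta)\le\sqrt\eta$. The probability of a zero in $(1,1+\eta]$ is $(2/\pi)\arctan\sqrt\eta\le\sqrt\eta$. Hence $P(A_1)\le\psi^{-1}(\gamma)+2\sqrt\eta$, which proves the claim when $\gamma<\psi(m)$. ∎

### A.3 Stepwise selection and proof of Theorem 2

**Lemma 2.** *Let $Q(z)=Q(0)-2h'z+z'Gz$ and $D\ge2$, and put $d=\lceil8n\log D/\lambda\rceil+k+1$. Suppose that $Q(0)\le D$, and that*
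$$Q(z)\ge1/D,\qquad |z|^2/D\le z'Gz\le D|z|^2$$
*for all $z$ with at most $d$ nonzero entries. Then stepwise selection stops within $8n\log D/\lambda$ moves.*

*Let $(N,\hat u)$ be its output, and let $\bar u$ minimize $Q$ over vectors supported on $N\cup M$. Let $u^\circ$ be supported on $M$, with $|u^\circ_j|\ge b/2$ for $j\in M$. Then*
$$\frac{b^2}{4}|M\setminus N|+\frac{\lambda}{2D^2n}|N\setminus M|\le|\hat u-u^\circ|^2, \tag{6}$$
$$|\hat u-\bar u|^2\le D^4\frac\lambda n|M\setminus N|\le\frac{4D^4\lambda}{nb^2}|\hat u-u^\circ|^2. \tag{7}$$

*Proof.* Each move lowers $n\log Q_N+3\lambda|N|/4$ by more than $\lambda/4$. This quantity starts at or below $n\log D$, and is at least $-n\log D$ during the first $d$ moves. This bounds the number of moves.

For $j\in N$, setting $\hat u_j$ to zero raises $Q$ by $G_{jj}\hat u_j^2$. Since $j$ cannot be deleted,
$$D\hat u_j^2\ge Q_N(e^{\lambda/(2n)}-1)\ge\lambda/(2Dn),$$
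and (6) follows.

Let $\hat h=h-G\hat u$, which vanishes on $N$. For $j\notin N$, optimizing the $j$th coefficient alone lowers $Q$ by $\hat h_j^2/G_{jj}$. Since $j$ cannot be added, $\hat h_j^2\le D^2\lambda/n$. Finally, $a=\bar u-\hat u$ satisfies $a'Ga=\hat h'a$. This gives the first inequality in (7), and (6) gives the second. ∎

*Proof of Theorem 2.* The law of $(R,X)$ does not depend on $\beta$. We may thus apply Lemma 1 with $\beta=0$, $A=\{I=1\}$ and $L=a'X$, where $a'\Sigma a=1$. This gives $\mathrm E(I\hat X\hat X')\ge\eta^3\Sigma$. Also $\mathrm E(I\rho\hat X)=0$ and $\mathrm E(I\rho^2)\ge m$. So the second-moment matrix of $I(\hat X,\rho)$ has its eigenvalues in $[c,C]$.

Choose the constant $D$ large in terms of these bounds. Since $k\le b^{-2}\le n/\lambda$, we have $d\log p/n\le C\log p/\lambda$, which is as small as we wish. By (3), $Q^0$ satisfies the conditions of Lemma 2.

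Let $u^\circ$ minimize $Q^0$ on $M$, and put $h^\circ=h-Gu^\circ$, which vanishes on $M$. Condition on the patterns and the observed covariates, which determine $G$. The entries of $u^\circ-\beta$ and $h^\circ$ are then centered normal with variances at most $C/n$. Hence all of them are $O(\sqrt{\log p/n})$ with the required probability. In particular, $|u_j^\circ|\ge b/2$ on $M$.

The vector $a=\bar u-u^\circ$ satisfies $a'Ga=a'h^\circ$. By (6),
$$|\bar u-u^\circ|^2\le C|N\setminus M|\frac{\log p}{n}\le C\frac{\log p}{\lambda}|\hat u-u^\circ|^2 .$$
Together with (7), this yields $|\hat u-u^\circ|\le\frac12|\hat u-u^\circ|$ once the constant in the theorem is large. So $\hat u=u^\circ$, and $N=M$ by (6). ∎

### A.4 A mechanism that produces ties, and proof of Theorem 1

We need to choose a subset $A$ of the coordinates whose sum almost equals a target $t$. The probability of choosing $A$ may depend only on $t$ and the coordinates in $A$. These probabilities must add up to at most one for every value of the data, however atypical. Write $S_A=\sum_{j\in A}x_j$. The constants in the next lemma may depend on $v$, $\eta$ and $\phi$.

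**Lemma 3.** *Fix $v,\eta\in(0,1)$. For all large $k$ there are functions $f_A(x_A,t)\ge0$, $A\subset\{1,\dots,k\}$, such that for all $x\in\mathbb R^k$ and $t\in\mathbb R$,*
$$\sum_Af_A\le1,\qquad \sum_Af_A\,(S_A-t)^2\le e^{-ck}. \tag{8}$$
*Moreover, let $x\sim N(0,I_k)$. Let $t$ be a random variable such that $S_A-t\sim N\{0,k\phi(|A|/k)\}$ for each $A$, where $\phi$ is a fixed affine function with $\phi(0)\ge0$ and $\phi(1)>0$. Then, as $k\to\infty$ and uniformly in $j$,*
$$\sum_A\mathrm Ef_A\to P_0:=(1-\eta)\sqrt{\frac{v(1-v)}{\phi(1-v)}},\qquad \sum_{A\not\ni j}\mathrm Ef_A\to vP_0 . \tag{9}$$

*Proof.* Put $\alpha=v(1-v)$ and $\mu(A)=(1-v)^{|A|}v^{k-|A|}$. Let $J$ be the probability density proportional to $\{\sin(y/4)/y\}^4$. It has finite variance, $y^2J(y)$ is bounded, and its characteristic function vanishes outside $[-1,1]$. Let $\delta=e^{-c_1k}$, with $c_1$ small, and put $J_\delta(y)=\delta^{-1}J(y/\delta)\le1/\delta$.

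Choose $\zeta\in(0,1/3)$ with $(1-\zeta)(1-3\zeta)>(1-\eta)^2$. Choose $T$ with $\mathrm E(x_1^21_{\{|x_1|\le T\}})\ge1-\zeta$ for standard normal $x_1$. Choose $\xi_0>0$ with $1-\cos y\ge(1-\zeta)y^2/2$ for $|y|\le\xi_0T$. Define
$$U(x_A)=\sum_{j\in A}x_j^21_{\{|x_j|\le T\}},\qquad \Psi(x_A)=\int_{\xi_0\le|\xi|\le1/\delta}\exp\Big\{-\alpha\sum_{j\in A}(1-\cos\xi x_j)\Big\}\,d\xi .$$
Call $x_A$ *regular* if $U(x_A)\ge(1-v)(1-2\zeta)k$ and $\Psi(x_A)\le1/k$. Set
$$f_A(x_A,t)=(1-\eta)\sqrt{2\pi\alpha k}\;\mu(A)\,J_\delta(S_A-t)\,1_{\{x_A\text{ regular}\}} .$$
The second part of (8) follows from $y^2J_\delta(y)\le C\delta$.

For the first part, fix $x$ and $t$. Suppose that $U(x)<(1-3\zeta)k$. By Hoeffding's inequality, the regular sets have $\mu$-measure at most $e^{-c_2k}$, where $c_2$ does not depend on $c_1$. Then $\sum_Af_A\le C\sqrt k\,e^{-c_2k}/\delta\le1$, provided that $c_1<c_2$.

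Suppose instead that $U(x)\ge(1-3\zeta)k$. We may assume that some $x_{A_0}$ is regular. Since $|v+(1-v)e^{iy}|^2=1-2\alpha(1-\cos y)$, Fourier inversion gives
$$\sum_A\mu(A)J_\delta(S_A-t)\le\frac1{2\pi}\int_{|\xi|\le1/\delta}\exp\Big\{-\alpha\sum_{j=1}^k(1-\cos\xi x_j)\Big\}\,d\xi .$$
The range $|\xi|\le\xi_0$ contributes at most $\{2\pi\alpha(1-\zeta)(1-3\zeta)k\}^{-1/2}$. The rest contributes at most $\Psi(x_{A_0})\le1/k$. By the choice of $\zeta$, we get $\sum_Af_A\le1$ for large $k$.

To prove (9), draw $A$ from $\mu$ independently of $(x,t)$. The first regularity condition fails with exponentially small probability, by Hoeffding's inequality. For the second, note that $e^{-y}\le1-y/2$ on $[0,1/2]$ and $\mathrm E\cos\xi x_j=e^{-\xi^2/2}$. Therefore
$$\mathrm E\Psi(x_A)\le\frac2\delta\left\{1-\tfrac12(1-v)\alpha(1-e^{-\xi_0^2/2})\right\}^k .$$
By Markov's inequality, $x_A$ is irregular with probability at most $\delta^2$ if $c_1$ is small. The empty set is irregular. So replacing the regularity indicator by $1_{\{A\ne\emptyset\}}$ changes the sums in (9) by $O(\sqrt k\,\delta)$.

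For fixed $A\neq\emptyset$ we have $k\phi(|A|/k)\ge\phi(1)$, and
$$\mathrm EJ_\delta(S_A-t)=\{2\pi k\phi(|A|/k)\}^{-1/2}\{1+O(\delta^2)\}.$$
Finally, $|A|/k$ concentrates exponentially at $1-v$. This remains true given the event $j\notin A$, which has probability $v$. This proves (9). ∎

*Proof of Theorem 1(i).* The upper bound is Theorem 2. For the lower bound, consider the $p$ one-variable models with coefficient $b$, and complete data. Their pairwise divergences are $nb^2$, so Fano's inequality requires $nb^2\ge\frac34\log p-\log2$.

*Proof of the lower bound in (ii).* Let $\beta$ equal $b$ on $\{1,\dots,k\}$, and let $\tilde\beta$ equal $b$ on $\{k+1,\dots,2k\}$, both being zero elsewhere. Pair $X_j$ with $X_{k+j}$, and put $x_j=(X_j-X_{k+j})/\sqrt2$. Choose $v\in(m^2,\gamma^{2/3})$ and $\eta$ with $(1-\eta)\sqrt v>m$.

With probability $f_A(x_A,0)$, hide the pairs outside $A$ and reveal everything else, including $Y$. With the remaining probability, reveal all the covariates and hide $Y$. By (8), this is an outcome-free MAR mechanism. By (9) with $\phi(y)=y$, the response rate tends to $(1-\eta)\sqrt v>m$. The missing rate of each paired covariate tends to $(1-\eta)v^{3/2}<\gamma$.

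The pattern and the observed covariates have the same law under both parameters. Given these, an observed $Y$ is normal with variance $1+b^2(k-|A|)$ under both, and the two means differ by $\sqrt2\,bS_A$. By (8), $\Delta\le b^2e^{-ck}$. Now apply (4).

*Proof of the upper bound in (ii).* Put $m_0=m-\gamma$. Let $a$ be a unit vector with at most $2k$ nonzero entries, and let $a_R$ be its restriction to the observed covariates. Then $\mathrm E(I|a_R|^2)\ge m_0$, so $P(I=1,\ |a_R|^2\ge m_0/2)\ge m_0/2$.

For each fixed subset $A$ of the support with $|a_A|^2\ge m_0/2$, we have $P(|a_A'X_A|\le y)\le y\sqrt{2/m_0}$. Take $y=4^{-k-1}m_0\sqrt{m_0/2}$. A union bound over the at most $4^k$ subsets gives
$$\mathrm E\{I(a'\hat X)^2\}\ge m_0y^2/4\ge e^{-Ck}.$$

Let $n\ge e^{C_1k}b^{-2}\log p$ with $C_1$ large. By (3), half of this bound holds for the sample Gram matrix, uniformly in $a$. The entries of $n^{-1}\sum_iI_i\rho_i\hat X_i$ are $O(\sqrt{\log p/n})$. Let $\hat u$ minimize $Q^0$ over vectors with at most $k$ nonzero entries. From $Q^0(\hat u)\le Q^0(\beta)$ we obtain $|\hat u-\beta|\le e^{Ck}\sqrt{\log p/n}$. Since $Q^0(0)\in[c,C]$, thresholding $\hat u$ at a small multiple of $b\sqrt{Q^0(0)}$ recovers $M$.

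*Proof of (iii).* Reveal only $Y$ with probability $m$, and only $X$ otherwise. Two one-variable models with the same coefficient then give the same law of $O$. ∎

### A.5 Proof of Theorem 3

The first assertion follows from Theorem 2 and the Fano bound above.

For the second, choose $m_1\in(m,1)$ with $\psi(m_1)<\gamma$, and $t_0$ with $P(g\ge t_0)=m_1$. Let $T$ be the first zero of $W$ after $t_0$. As in Section A.2, using equality in (5),
$$P(T\le1)=m_1,\qquad \mathrm E\{(1-T)1_{\{T\le1\}}\}=\psi(m_1). \tag{10}$$

Fix an integer $h>1/\gamma$. Let $\nu$ be the largest integer with $\nu+2hL\nu\le k$, where $L=\lfloor\nu^{1/8}\rfloor$. Then $L$ is of order $k^{1/9}$. Form $\nu$ *coarse* pairs of covariates, each of weight $1$. Form also $h$ *ladders*, each consisting of $L$ levels of $\nu$ pairs. A pair at level $i$ has weight $\nu^{-i/4}$.

Let $\beta$ equal $(b,0)$ on each coarse pair and $(b+b\nu^{-i/4},b)$ on each pair at level $i$. Obtain $\tilde\beta$ by swapping the two coefficients in every pair. Both vectors satisfy A1, and their models differ. For each pair, let $x$ be the difference of its covariates divided by $\sqrt2$. Let $S$ be the weighted sum of the $x$'s over the pairs revealed so far.

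The mechanism proceeds as follows.

1. Pick one ladder at random. Reveal all covariates outside this ladder and the coarse pairs.
2. Reveal the coarse pairs in random order, until the first sign change of $S$ after step $t_0\nu$.
3. For $i=1,\dots,L$, reveal pairs at level $i$ of the chosen ladder until $S$ changes sign again.
4. Reveal $Y$.

If a stage runs out of pairs, the mechanism stops without revealing $Y$. It is sequential and outcome-free.

After step 1, $S$ has variance $O(\sqrt\nu)=o(\nu)$. Brownian motion changes sign immediately after $T$, so Donsker's theorem applies to the stopping rule in step 2. By (10), this step succeeds with probability $m_1+o(1)$. By symmetry, each coarse covariate is missing with probability $\psi(m_1)+o(1)<\gamma$. Each ladder covariate is missing with probability at most $1/h<\gamma$.

With probability $1-o(1)$, all the $|x|$'s are at most $\log\nu$. In that case, level $i$ starts with $|S|$ at most $\nu^{1/4}\log\nu$ times its own weight. Regard the walk at this level as a Brownian motion at integer times. Its extremes over $[0,\nu]$ exceed those at integer times by more than $\log\nu$ with probability $o(1/\nu)$. By the reflection principle, a level with such a start fails with probability $O(\nu^{-1/4}\log\nu)$. Summing over the $L$ levels, we see that the response rate tends to $m_1>m$.

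When $Y$ is revealed, $|S|\le\nu^{-L/4}\max|x|$. Its conditional variances under $\beta$ and $\tilde\beta$ agree, because pairs are hidden together. Its conditional means differ by $\sqrt2\,bS$. Hence
$$\Delta\le b^2k\,\nu^{-L/2}\le\tfrac12b^2\exp(-k^{1/9})$$
for large $k$, and (4) completes the proof. ∎

### A.6 Proof of Theorem 4

Up to a term free of $\theta$, the log-likelihood of one record is
$$\ell(\theta)=-\frac I2\left\{\log(s+u'Vu)+\frac{(Y-\hat X'u)^2}{s+u'Vu}\right\}.$$
Let $\bar\ell$ be its sample average, and let $\theta^*=(\beta,1)$. The density of $O$ is $q_r(z_r)$ times a normal density, and integrates to one for every $\theta$. Hence $\mathrm E\nabla\ell(\theta^*)=0$, and
$$F:=\mathrm{var}\{\nabla\ell(\theta^*)\}=-\mathrm E\nabla^2\ell(\theta^*).$$
The score is the conditional expectation of the complete-data score, so $F\le F_c:=\mathrm{diag}(\Sigma,1/2)$. The same fact gives
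$$Q(z\mid\theta)=s+2s^2\partial_s\bar\ell(\theta)-2s(z-u)'\partial_u\bar\ell(\theta)+(z-u)'G(\theta)(z-u), \tag{11}$$
where $G(\theta)=n^{-1}\sum_i\mathrm E_\theta(X_iX_i'\mid O_i)$ and $\mathrm EG(\theta^*)=\Sigma$. Write $\|a\|^2=a'F_ca$ and $r_n=\sqrt{k\log p/n}$.

*Step 1: the information is bounded below.* In this step, $o(1)$ refers to $\kappa\to0$, uniformly over all cases allowed by A1–A3 and (1).

We have $|V\beta|^2\le K\beta'V\beta\le K^4$, and $\mathrm E\{I(\hat\epsilon-\epsilon)^2\}\le\kappa$ by (2). All moments involved are bounded. So $I(w-1)$, $I|V\beta|$ and $I(\hat\epsilon-\epsilon)$ are $o(1)$ in $L^q$ for every fixed $q$.

Let $a'\Sigma a=1$ and $B=\mathrm E(a'X\mid O)$. By (2), $\mathrm{var}(a'X\mid O)\le a'Va$. Lemma 1 then gives $P(I=1,\ |B|>\eta)\ge\eta$. As $P(|\epsilon|\le\eta/2)\le\eta/2$, it follows that
$$\mathrm E\{I(a'\hat X)^2\}\ge\eta^3-o(1),\qquad \mathrm E(I\epsilon^2B^2)\ge\eta^5/8 .$$
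For a fixed odd polynomial $f$, the independence of $\epsilon$ and $(I,X)$ gives
$$\mathrm E\{If(\hat\epsilon)B\}=\mathrm E\{If(\hat\epsilon)a'X\}=\mathrm E\{If(\epsilon)a'X\}+o(1)=o(1). \tag{12}$$
At $\theta^*$, in $L^2$,
$$a'\partial_u\ell=I\{\hat\epsilon\,a'\hat X+a'V\beta(\hat\epsilon^2-1/w)\}=I\epsilon B+o(1),\qquad \partial_s\ell=\tfrac I2(\epsilon^2-1)+o(1).$$
Their covariance is $o(1)$, by (12) with $f(y)=y^3-y$. The variance of the second is at least $m/2-o(1)$. Hence there is a constant $c_0\in(0,1)$ such that, for all small $\kappa$,
$$0\le F_c-F\le(1-c_0)F_c. \tag{13}$$

*Step 2: the starting value.* Taking $f(y)=y$ in (12) gives $|\mathrm E(I\rho\hat X)|=o(1)$. Also $\mathrm E(I\rho^2)=P(I=1)+o(1)$. So, as in the proof of Theorem 2, Lemma 2 applies to $Q^0$ with a constant $D$. We take $D$ large enough to serve in Step 4 as well. Put $\zeta=\sqrt{d\log p/n}\le C\sqrt{\log p/\lambda}$.

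The normal equations on $M_0\cup M$ and (3) give $|\bar u-\beta|\le C\zeta+o(1)$. By (7), $|u_0-\bar u|\le C\sqrt{k\lambda/n}$. Substituting into the definition of $s_0$, we get
$$\|\theta_0-\theta^*\|\le C\left\{\zeta+\sqrt{\lambda/(nb^2)}\right\}+o(1). \tag{14}$$

*Step 3: uniform bounds.* Call a vector sparse if it has at most $4d$ nonzero entries. With the required probability, the entries of $\nabla\bar\ell(\theta^*)$ are $O(\sqrt{\log p/n})$, and
$$|a'\{\nabla^2\bar\ell(\theta)+F\}\tilde a|,\quad |a'\{G(\theta)-\Sigma\}\tilde a|\ \le\ C(|\theta-\theta^*|+\zeta) \tag{15}$$
for all sparse unit $a,\tilde a$ and all sparse $\theta$ with $|\theta-\theta^*|\le1/2$.

At $\theta=\theta^*$, (15) is (3). For other $\theta$, differentiate along the segment from $\theta^*$, on which $s+u'Vu\ge1/2$. By the formula for $\ell$ and the analogue of (2) at $\theta$, the derivative for one record is at most a constant times the sum of $1$, $I\rho^2$, and boundedly many squares of sparse unit linear forms in $\hat X$. The averages of these are bounded, by (3). If the vectors have at most $k+2$ nonzero entries, the same argument gives (15) with $r_n$ in place of $\zeta$.

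*Step 4: one iteration.* Let $r_0$ be a small constant. Let $\omega$ denote any quantity of order $r_0+\sqrt{\log p/\lambda}+\sqrt{\lambda/(nb^2)}$. We choose $r_0$ first, and then $\kappa$ and the constant in the theorem. This makes $\omega$ as small as we need, and makes $r_n$ and the right side of (14) small relative to $r_0$.

Let $\theta^\circ=(u^\circ,s^\circ)$ satisfy $\|\theta^\circ-\theta^*\|\le r_0$, with $u^\circ$ as in Lemma 2. Let the current value $\theta$ have at most $d$ nonzero coefficients, and suppose that $\delta=\theta-\theta^\circ$ satisfies $\|\delta\|\le r_0$. By Step 3, $|a'\nabla\bar\ell(\theta)|\le\omega|a|$ for sparse $a$, and likewise at $\theta^\circ$. Then (11) and (15) show that Lemma 2 applies to $Q(\cdot\mid\theta)$, with any $D$ that is large in terms of $K$.

Let $\theta^+$ be the next iterate and $N$ its model. Let $\bar u$ minimize $Q(\cdot\mid\theta)$ on $N\cup M$, with minimum $\bar s$. Put $\delta^+=\theta^+-\theta^\circ$ and $\bar\delta=(\bar u,\bar s)-\theta^\circ$. Since $s^+-\bar s=(u^+-\bar u)'G(\theta)(u^+-\bar u)$, (7) gives
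$$\|\delta^+-\bar\delta\|\le\omega\|\delta^+\|. \tag{16}$$

Let $\chi\le\omega$ be the norm of $\nabla\bar\ell(\theta^\circ)$ restricted to $N\cup M$ and the variance coordinate. For $a$ supported on these coordinates, (15) gives
$$a'\nabla\bar\ell(\theta)=-a'F\delta+O(\omega\|\delta\|+\chi)|a| .$$
The normal equations state that $G(\theta)(\bar u-u)=s\,\partial_u\bar\ell(\theta)$ on $N\cup M$. Multiplying them by $\bar u-u^\circ$ shows that $|\bar u-u|\le C(\|\delta\|+\chi)$. By (11),
$$\bar s-s=2s^2\partial_s\bar\ell(\theta)+O(\omega|\bar u-u|).$$
In the normal equations and in the last display, replace the factors $G(\theta)$, $s$ and $s^2$ by $\Sigma$, $1$ and $1$. For the same vectors $a$, we obtain
$$a'F_c(\bar\delta-\delta)=-a'F\delta+O(\omega\|\delta\|+\chi)|a| .$$
Take $a=\bar\delta$ and use (13) and (16). This gives
$$\|\delta^+\|\le(1-c_0/2)\|\delta\|+C\chi . \tag{17}$$

*Step 5: proof of (i).* Take $\theta^\circ=\theta^*$. By Step 3 and (6),
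$$\chi^2\le C(k+|N\setminus M|)\frac{\log p}{n}\le Cr_n^2+C\frac{\log p}{\lambda}\|\delta^+\|^2 .$$
So (17) becomes $\|\delta^+\|\le(1-c_0/3)\|\delta\|+Cr_n$. By (14) and induction, Step 4 applies at every iteration, and $\|\theta_t-\theta^*\|\le Cr_n$ for $t\ge C\log n$. The bound on $|M_t\triangle M|$ follows from (6), since $b^2\ge\lambda/n$.

*Step 6: proof of (ii).* Let $H$ consist of $M$ and the variance coordinate. By (13) and (15), the restriction of $\bar\ell$ to $H$ is strongly concave in a ball of fixed radius about $\theta^*$. Its gradient at $\theta^*$ is $O(r_n)$. So it has a local maximizer $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le Cr_n$.

The version of (15) with $r_n$ in place of $\zeta$ gives, for $j\notin M$,
$$(\theta^\circ-\theta^*)_H=F_{HH}^{-1}\nabla_H\bar\ell(\theta^*)+O(r_n^2),$$
$$\partial_j\bar\ell(\theta^\circ)=\partial_j\bar\ell(\theta^*)-F_{jH}F_{HH}^{-1}\nabla_H\bar\ell(\theta^*)+O(r_n^2),$$
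with the first remainder bounded in Euclidean norm. Each entry of the leading terms is a fixed linear form, of bounded norm, in $\nabla\bar\ell(\theta^*)$. By Bernstein's inequality, all entries of $\theta^\circ-\theta^*$ and $\nabla\bar\ell(\theta^\circ)$ are therefore $O(\sqrt{\log p/n}+r_n^2)$.

Under the conditions of (ii), this is an arbitrarily small multiple of $\sqrt{\lambda/n}\le b$. Hence $|u_j^\circ|\ge b/2$ on $M$. Since $\nabla_H\bar\ell(\theta^\circ)=0$, (6) shows that $\chi$ is an arbitrarily small multiple of $\|\delta^+\|$. Then (17) gives
$$\|\theta_{t+1}-\theta^\circ\|\le(1-c_0/3)\|\theta_t-\theta^\circ\|$$
for all $t$. By (6), $M_t=M$ once $\|\theta_t-\theta^\circ\|^2<c\lambda/n$, which holds for $t\ge C\log n$. ∎

### A.7 Proof of Theorem 5

We construct models with at most $k+2$ variables, which amounts to relabeling $k$. Any further covariates are independent, have zero coefficients and are always observed.

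Let $x\sim N(0,I_k)$. Let $U_1,U_2$ be standard normal with correlation $1/2$, independent of $x$. Put $U=U_2-U_1/2$, which has variance $3/4$ and is independent of $U_1$. Let $a=\sqrt{\Lambda/k}$ with $\Lambda\ge1$, and consider
$$Y=a\sum_{j=1}^kx_j+\tfrac12U_1\pm U+\epsilon .$$
The two middle terms add up to $U_2$ with the plus sign and to $U_1-U_2$ with the minus sign. So the models differ, and A1 holds with $K$ depending on $\Lambda$. The law of $(x,U_1,Y)$ is the same for both signs.

Put $t=(Y-U_1/2)/a$. With probability $f_A(x_A,t)$, hide only the $x_j$ with $j\notin A$. With the remaining probability, hide only $U_2$. This mechanism is MAR, and $Y$ is always observed.

Lemma 3 applies with $\phi(y)=1-y+7/(4\Lambda)$, so
$$P_0=(1-\eta)\left\{\frac{v(1-v)}{v+7/(4\Lambda)}\right\}^{1/2}.$$
Choose $v$ and $\eta$ small, and then $\Lambda$ large, so that $v<\gamma$ and $P_0>1-\gamma$. By (9), each covariate is missing with probability at most $\gamma$ for large $k$. The blocks $x_1,\dots,x_k,(U_1,U_2)$ are independent, so also $\mathrm E(V)\le\gamma\Sigma$.

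When $U_2$ is hidden, the two observed densities agree. Otherwise, their log ratio is
$$\frac{2a(t-S_A)\,U}{1+a^2(k-|A|)} .$$
By the Cauchy–Schwarz inequality and (8), $\Delta\le2a\,e^{-ck/2}$. Now apply (4). ∎
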